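\documentclass[12pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Universal centers for interpolation with coupled matrix-valued radial kernels}
\author{Claude}
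\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The best centers for kernel interpolation depend on the kernel, and a matrix-valued kernel may combine arbitrarily many scalar ones. We show that for radial kernels this dependence costs only a constant factor in the number of centers. Every compact set of positive measure in $\R^d$ contains one sequence of points whose first $A(\eps)n$ terms give a maximal power-function at most $1+\eps$ times that of the best $n$ centers. This holds simultaneously for all continuous matrix-valued radial kernels that are positive definite on $\R^{d+2}$, and in every output direction. The constant does not depend on smoothness, shape parameters, coupling or output dimension. The same is true on spheres and other compact semialgebraic sets. In particular, the power-function of a coupled separable kernel is bounded in terms of those of its scalar factors, with no dependence on their number. We also characterize the sequences that are universal up to constants, and show that quasi-uniform points fail already for sums of two Gaussians.
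\end{abstract}

\section{Introduction}

Matrix-valued kernels approximate all components of a vector-valued function from one set of centers, while allowing different output directions to have different smoothness and length scales \cite{ARL}. A common choice is a separable kernel $k=\sum_{i=1}^p k_iQ_i$ with scalar kernels $k_i$ and positive semi-definite matrices $Q_i\in\R^{m\times m}$. Wittwar, Santin and Haasdonk \cite[Lemmas 3.13--3.15]{WSH} proved that its power-function in the direction $\alpha\in\R^m$ satisfies
\begin{equation}\label{eq:WSH}
 \sum_{i=1}^p \cP_{k_i,X}(x)^2\,\alpha^TQ_i\alpha\le \cP^\alpha_{k,X}(x)^2,
\end{equation}
with equality if the decomposition is uncoupled, i.e.\ if the ranges of the $Q_i$ form a direct sum. Error estimates need the opposite inequality, which fails in general \cite[Example 3.16]{WSH}. Even in the uncoupled case, the concern that motivates \cite{WSH} remains: each $k_i$ has its own good centers, and their union has up to $pn$ elements instead of $n$.

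We remove both difficulties for radial kernels. On a very general domain $\Omega$ we construct nested sets $X_N$ of at most $N$ points such that
\begin{equation}\label{eq:intro}
 \sup_{x\in\Omega}\cP^\alpha_{k,X_{An}}(x)\le(1+\eps)\inf_{|Y|\le n}\ \sup_{x\in\Omega}\cP^\alpha_{k,Y}(x)
\end{equation}
for all $n$, $m$, $\alpha$ and all continuous radial kernels $k$ that are positive definite on $\R^{d+2}$. Here $A$ depends only on $\Omega$ and $\eps$, whereas $Y$ may be adapted to both $k$ and $\alpha$. To our knowledge this is new even for scalar kernels on an interval.

The search for good data-independent centers goes back at least to De Marchi, Schaback and Wendland \cite{DSW}. Convergence rates are known for well-distributed points \cite{Wendland}, for points refined near the boundary \cite{RZ} and for greedy points \cite{SH,NPU}, and Karvonen \cite{Karvonen} obtained almost matching upper and lower bounds for a univariate Gaussian. In these results the constants or the points depend on the kernel. Neumayer and Ullrich \cite{NU} recently proved that for every bounded scalar kernel, $\lceil bn\rceil$ centers match the $n$-th Gelfand width up to the factor $b/(b-1)$. Their centers are chosen by maximizing a Gramian determinant of the given kernel. Closest in spirit is the work of Avron et al.\ \cite{Avron}, who found a kernel-independent sampling density for all translation-invariant kernels on an interval. It loses logarithmic factors, and it succeeds with high probability for each fixed kernel rather than for all kernels at once.

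Section \ref{sec:power} reduces the problem to band-limited kernels and proves a lower bound for arbitrary centers. Section \ref{sec:stable} contains the main construction, a reproduction formula with few points that is stable at all length scales. In Section \ref{sec:universal} we prove \eqref{eq:intro} and characterize universal sequences. Section \ref{sec:examples} gives explicit rates and two counterexamples, and Section \ref{sec:conclusion} lists what remains open.

\section{Power-functions of matrix-valued radial kernels}\label{sec:power}

We write $\PP_L$ for the polynomials of total degree at most $L$, $\|f\|_{\infty,Z}$ for the supremum of $|f|$ on $Z$, and $B_R\subset\R^d$ for the ball of radius $R$ about the origin. The symbol $C_d$ denotes constants that depend only on $d$. As in \cite{WSH}, a kernel is positive definite if its Gramian matrices are positive semi-definite.

\begin{definition}[Power-function]
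Let $k:\R^d\times\R^d\to\R^{m\times m}$ be positive definite with reproducing kernel Hilbert space (RKHS) $\cH$. For finite $X\subset\R^d$ and $\alpha\in\R^m$ the \emph{power-function} is
\begin{equation}\label{eq:power}
 \cP^\alpha_{k,X}(x):=\min_{\beta_y\in\R^m}\Big\|k(\cdot,x)\alpha-\sum_{y\in X}k(\cdot,y)\beta_y\Big\|_{\cH}.
\end{equation}
For a scalar kernel $\kappa$ we take $\alpha=1$ and omit it. Given a domain $\Omega$, we set
\[
 g_n(\kappa):=\inf\{\|\cP_{\kappa,Y}\|_{\infty,\Omega}: Y\subset\Omega,\ |Y|\le n\}.
\]
\end{definition}

If $\Pi_Xf$ denotes the kernel interpolant, then $\cP^\alpha_{k,X}(x)$ is the best constant in
\begin{equation}\label{eq:error}
 |\alpha^T(f(x)-\Pi_Xf(x))|\le \cP^\alpha_{k,X}(x)\|f\|_{\cH},\qquad f\in\cH,
\end{equation}
see \cite[Corollaries 2.9 and 2.11]{WSH}. Let $\cM(X)$ be the space of real measures $\sigma=\sum_{y\in X}\sigma_y\delta_y$. For scalar $\kappa$ the norm of $\sigma$ as a functional on the RKHS is given by $\|\sigma\|_\kappa^2=\sum_{y,z}\sigma_y\sigma_z\kappa(y,z)$, and $\cP_{\kappa,X}(x)=\min_{w\in\cM(X)}\|\delta_x-w\|_\kappa$.

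Our building blocks are the band-limited kernels
\[
 \psi_R(x,y):=\psi(R(x-y)),\qquad \psi(x):=\frac1{|B_1|}\int_{B_1}e^{i\omega^Tx}\,d\omega,\qquad R\ge0.
\]
The function $\psi$ is continuous, equals $1$ at the origin and vanishes at infinity. For $R>0$ the RKHS $\cH_R$ of $\psi_R$ consists of the real functions in $L^2(\R^d)$ with Fourier transform supported in $B_R$, and
\begin{equation}\label{eq:HR}
 \|f\|_{\cH_R}^2=\frac{|B_R|}{(2\pi)^d}\|f\|_{L^2}^2,\qquad
 \|\sigma\|_R^2:=\|\sigma\|_{\psi_R}^2=\frac1{|B_R|}\int_{B_R}|\hat\sigma(\omega)|^2d\omega,
\end{equation}
where $\hat\sigma(\omega)=\sum_y\sigma_ye^{i\omega^Ty}$.

\begin{definition}[Radial kernels and their tails]
The class $\cR_m$ consists of the kernels
\[
 k(x,y)=\int_{[0,\infty)}\psi_R(x,y)\,Q(R)\,d\tau(R),
\]
where $\tau$ is a finite positive measure and $Q$ is integrable with positive semi-definite values in $\R^{m\times m}$. We write $k_\alpha:=\alpha^Tk\alpha\in\cR_1$. The \emph{tail} of $k$ of order $\ell\in\N$ is the matrix
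\[
 E_\ell(k):=\int\min\{1,R/\ell\}^{2\ell}\,Q(R)\,d\tau(R).
\]
\end{definition}

By Schoenberg's theorem, $\cR_m$ is exactly the class of continuous radial kernels that are positive definite on $\R^{d+2}$, and $k$ determines the measure $Q\,d\tau$. The passage to matrices is recorded in the appendix. Thus $\cR_m$ contains all separable kernels built from Gaussians, inverse multiquadrics and Mat\'ern kernels with arbitrary parameters, as well as kernels that are not separable.

The first inequality in the next lemma is a continuous version of \eqref{eq:WSH}.

\begin{lemma}[Reduction to band-limited kernels]\label{lem:reduction}
Let $k\in\cR_m$, let $X$ be finite and $w\in\cM(X)$. With $d\tau_\alpha:=\alpha^TQ\alpha\,d\tau$ we have
\[
 \int\cP_{\psi_R,X}(x)^2d\tau_\alpha\le\cP^\alpha_{k,X}(x)^2\le\cP_{k_\alpha,X}(x)^2\le\|\delta_x-w\|_{k_\alpha}^2=\int\|\delta_x-w\|_R^2\,d\tau_\alpha .
\]
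\end{lemma}

\begin{proof}
Let $e_1(R),\dots,e_m(R)$ be the columns of $Q(R)^{1/2}$. The square of the norm in \eqref{eq:power} equals
\[
 \int\sum_{i=1}^m\Big\|(e_i^T\alpha)\delta_x-\sum_{y\in X}(e_i^T\beta_y)\delta_y\Big\|_R^2d\tau(R).
\]
The $i$-th summand is at least $(e_i^T\alpha)^2\cP_{\psi_R,X}(x)^2$, which gives the first inequality. The second follows by restricting the $\beta_y$ to multiples of $\alpha$. The rest holds by definition.
\end{proof}

On the left the weights may change with $R$, and on the right they may not. Our aim is to close this gap by adding centers. We will use the following standard estimate twice.

\begin{lemma}[Local suprema]\label{lem:max}
Let $c_0\ge1$ depend only on $d$. For $R>0$ and $f\in\cH_R$ put
\[
 f^*(y):=\max_{|\beta|\le d}\ \sup_{\|z-y\|\le c_0/R}R^{-|\beta|}|\partial^\beta f(z)|.
\]
Then $R^d\int_{\R^d}f^*(y)^2dy\le C_d\|f\|_{\cH_R}^2$.
\end{lemma}

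\begin{proof}
By dilation we may take $R=1$. The Sobolev embedding on $y+B_{c_0}$ bounds $f^*(y)^2$ by $C_d\sum_{|\beta|\le2d}\int_{y+B_{c_0}}|\partial^\beta f|^2$. We integrate in $y$ and use $\|\partial^\beta f\|_{L^2}\le\|f\|_{L^2}$.
\end{proof}

Since $\cR_m$ is invariant under translations, rotations and dilations, we may place our domains in the unit cube and choose the coordinates freely.

\begin{definition}[Admissible domain]
A compact set $\Omega\subset[0,1]^d$ with a probability measure $\rho$ is \emph{admissible of dimension} $s\in\{1,\dots,d\}$ if
\begin{itemize}
 \item[i)] $\dim\PP_L|_\Omega=O(L^s)$ as $L\to\infty$, and
 \item[ii)] the projection of $\rho$ to the first $s$ coordinates is absolutely continuous.
\end{itemize}
\end{definition}

Every compact set of positive Lebesgue measure is admissible with $s=d$ and uniform $\rho$, with no condition on its boundary. Spheres with their surface measure are admissible with $s=d-1$. More generally, so is every compact semialgebraic set of dimension $s\ge1$ for a suitable $\rho$: its Zariski closure has dimension $s$, and the set contains a smooth graph over an open subset of $\R^s$.

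For the lower bound we need the Remez inequality of Brudnyi and Ganzburg \cite{BG}. If $T\subset\R^s$ is a convex body and $F\subset T$ has positive measure, then
\begin{equation}\label{eq:remez}
 \|q\|_{\infty,T}\le(4s|T|/|F|)^L\|q\|_{\infty,F},\qquad q\in\PP_L.
\end{equation}

\begin{lemma}[Lower bound for arbitrary centers]\label{lem:lower}
Let $(\Omega,\rho)$ be admissible of dimension $s$ and let $0<\eps<1$. There is $a\in\N$ such that for all $\ell\in\N$, $R\ge0$ and $Y\subset\R^d$ with $|Y|\le\ell^s$,
\[
 \int\cP_{\psi_R,Y}^2\,d\rho\ge(1-\eps)\min\{1,R/(a\ell)\}^{2a\ell}.
\]
\end{lemma}

\begin{proof}
We may assume $R>0$. By discarding the set where the projected density is large, we obtain a measure $\rho'\le\rho$ of mass at least $1-\eps/2$ whose projection has density at most some $b<\infty$. A ball of radius $r$ has $\rho'$-measure at most $b(2r)^s$.

For large $R$ we use the usual trace argument. If $f\in\cH_R$, then $f(x)^2$ is at most the mean of $(f^*)^2$ over $x+B_{1/R}$. Fubini's theorem and Lemma \ref{lem:max} give $\int f^2d\rho'\le C_dbR^{-s}\|f\|^2_{\cH_R}$. Moreover $\cP_{\psi_R,Y}^2=1-\sum_if_i^2$, where the $f_i$ form an orthonormal basis of the span of the $\psi_R(\cdot,y)$, $y\in Y$. Hence
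\[
 \int\cP_{\psi_R,Y}^2\,d\rho'\ge1-\eps/2-C_db(\ell/R)^s\ge1-\eps\qquad\text{for }R\ge K\ell,
\]
with a constant $K\ge s+1$ that depends only on $d$, $b$ and $\eps$.

Now let $R<K\ell$. Put $L:=s\ell$, $\theta:=R/(\sqrt dK\ell)$, $T:=[-1/\theta,1/\theta]^s$ and
\[
 u:\R^d\to T,\qquad u(x):=\theta^{-1}(\sin\theta x_1,\dots,\sin\theta x_s).
\]
The polynomials of degree at most $L$ in $s$ variables have dimension at least $(\ell+1)^s>|Y|$. So one of them, $q$, vanishes on $u(Y)$ and has $\|q\|_{\infty,T}=1$. The function $f(x):=\psi(\theta x)q(u(x))$ vanishes on $Y$, and its Fourier transform is supported in $B_{(L+1)\theta}\subset B_R$. Since $|f|\le|\psi(\theta\,\cdot)|$, formula \eqref{eq:HR} gives $\|f\|_{\cH_R}\le(R/\theta)^{d/2}$. By \eqref{eq:error},
\[
 \cP_{\psi_R,Y}\ge(\sqrt dK\ell)^{-d/2}|f|.
\]

As $\theta\le1/\sqrt d$, both $\psi(\theta x)$ and $\cos\theta x_i$ are at least $\cos1>1/2$ on the unit cube. In particular, the image of $\rho'$ under $u$ has density at most $2^sb$. Let $t:=2\|q\circ u\|_{L^2(\rho')}$ and $F:=\{v\in T:|q(v)|\le t\}$. Chebyshev's inequality gives $\rho'(u^{-1}F)\ge1/4$, so $|F|\ge2^{-s-2}/b$. Then \eqref{eq:remez} yields $t\ge(c\,\theta^s)^L$ with $c=c(s,b)>0$. Since $\|f\|_{L^2(\rho)}\ge t/4$, we obtain
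\[
 \|\cP_{\psi_R,Y}\|_{L^2(\rho)}\ge\tfrac14(\sqrt dK\ell)^{-d/2}c^{s\ell}\theta^{s^2\ell}
 \ge\Big(\frac R{a\ell}\Big)^{s^2\ell}\ge\Big(\frac R{a\ell}\Big)^{a\ell}
\]
for a sufficiently large integer $a\ge\max\{K,s^2\}$ that is independent of $\ell$ and $R$.
\end{proof}

\section{Reproduction that is stable at all scales}\label{sec:stable}

Upper bounds for power-functions are traditionally derived from weights that reproduce polynomials and have bounded $\ell^1$-norm \cite{JSW,Wendland}. Lemma \ref{lem:reduction} asks only for control of the smaller norm
\[
 \|\sigma\|_*:=\sup_{R>0}\|\sigma\|_R .
\]
We show that in this norm any $n$-dimensional space on any compact set can be reproduced from $O(n)$ points with $\|\delta_x-w\|_*\le1+\eps$.

As $R\to\infty$, $\|\sigma\|_R$ tends to the $\ell^2$-norm of the coefficients. A bound at this one scale, with a larger constant, is equivalent to a theorem of Krieg, Pozharska, Ullrich and Ullrich \cite{KPUU}, who combine a Kiefer--Wolfowitz design \cite{KW} with spectral sparsification. We follow these two steps. To reach all scales, we apply them to the residuals of a piecewise polynomial approximation on pieces of equal mass, in the spirit of Birman and Solomyak \cite{BS}. The pieces then depend on the design and the design on the pieces, and we resolve this by a fixed point argument.

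The pieces are cut from a Peano curve. There is a surjection $\gamma:[0,1]\to[0,1]^d$ that carries Lebesgue measure to Lebesgue measure and satisfies $\|\gamma(\xi)-\gamma(\xi')\|\le c_0|\xi-\xi'|^{1/d}$ with $c_0=c_0(d)\ge1$, see \cite{Milne}. For an interval $I\subset[0,1]$ let
\[
 \osc(f,I):=\inf_{q\in\PP_{d-1}}\|f-q\|_{\infty,\gamma(I)}.
\]

\begin{lemma}[Oscillation along the curve]\label{lem:osc}
Let $I_0,\dots,I_J\subset[0,1]$ be closed intervals such that no point lies in more than two of them. Then for all $R>0$ and $f\in\cH_R$,
\[
 \sum_j\osc(f,I_j)^2\le C_d\|f\|_{\cH_R}^2.
\]
\end{lemma}

\begin{proof}
Since $\gamma$ preserves measure, by Lemma \ref{lem:max} it suffices to show
\[
 \osc(f,I)^2\le C_dR^d\int_If^*(\gamma(\xi))^2d\xi.
\]
This is trivial if $|I|=0$. If $|I|\ge R^{-d}$, each $\xi_0\in I$ lies in a subinterval of length $R^{-d}$, on which $f^*\circ\gamma\ge|f(\gamma(\xi_0))|$. So $q=0$ gives the claim. If $0<|I|<R^{-d}$, we take for $q$ the Taylor polynomial of degree $d-1$ at $\gamma(\xi)$, for any $\xi\in I$. Since $\diam\gamma(I)\le c_0|I|^{1/d}\le c_0/R$, this gives
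\[
 \osc(f,I)^2\le C_d(|I|R^d)^2f^*(\gamma(\xi))^2\le C_d|I|R^df^*(\gamma(\xi))^2,
\]
and we average over $\xi\in I$.
\end{proof}

\begin{lemma}[Self-consistent weights]\label{lem:fixed}
Let $Z$ be a finite linearly ordered set and let $V,P\subset\R^Z$ be subspaces with $\dim V\le n$, where $n\ge1$. Let $\eps>0$ and $J:=\lceil n/\eps^2\rceil$. Then there are a set $S\subset Z$ with $|S|\le J$, sets $Z_0,\dots,Z_J$ covering $Z\setminus S$, and weights $\mu_0,\dots,\mu_J:Z\to[0,\infty)$ such that
\begin{itemize}
 \item[i)] each $\mu_i$ has total mass at most $3$, and $\supp\mu_i$ lies strictly before $\supp\mu_j$ whenever $j\ge i+2$;
 \item[ii)] for all $j$, all $v\in V$ and all $q_0,\dots,q_J\in P$,
 \[
  \min_{q\in P}\|v-q\|_{\infty,Z_j}^2\le2\eps^2\sum_{i=0}^J\sum_{z\in Z}\mu_i(z)(v(z)-q_i(z))^2.
 \]
\end{itemize}
\end{lemma}

\begin{proof}
Replacing $V$ by a complement of $V\cap P$ in $V$, we may assume $V\cap P=\{0\}$. For $\nu\in[0,1]^Z$ and $j=0,\dots,J$ define
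\[
 F(z):=\min\Big\{J,\sum_{y\le z}\nu(y)\Big\},\qquad\chi_j:=\max\{0,1-|F-j|\},\qquad\mu_j:=\chi_j\nu.
\]
Property i) holds whenever $\nu$ has mass at most $J$. Indeed, $F$ is non-decreasing, which gives the ordering. In the order interval $\{|F-j|<1\}$ the first point has $\nu$-mass at most $1$, and the others together have mass less than $2$.

Fix $\eta>0$ and put $\|h\|_j^2:=\sum_z(\mu_j(z)+\eta)h(z)^2$. Let $r_jv$ be the residual of the orthogonal projection of $v$ onto $P$ in this norm. The quadratic form $G(v):=\sum_j\|r_jv\|_j^2$ is positive definite on $V$. With a $G$-orthonormal basis $(v_l)$ of $V$ we set
\[
 \lambda_\nu(z):=\sum_j\chi_j(z)\sum_l(r_jv_l)(z)^2.
\]
This function does not depend on the basis, is continuous in $\nu$, and satisfies
\begin{equation}\label{eq:trace}
 \sum_z\nu(z)\lambda_\nu(z)\le\sum_lG(v_l)\le n.
\end{equation}
By Brouwer's theorem the map $\nu\mapsto\min\{1,\max\{0,\nu+\lambda_\nu-\eps^2\}\}$ has a fixed point in $[0,1]^Z$. At this point
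\[
 \lambda_\nu(z)\ge\eps^2\ \text{ if }\nu(z)>0,\qquad\lambda_\nu(z)\le\eps^2\ \text{ if }\nu(z)<1.
\]
The first condition and \eqref{eq:trace} show that $\nu$ has mass at most $J$. Hence $S:=\{\nu=1\}$ has at most $J$ elements. The sets $Z_j:=\{z\notin S:\chi_j(z)\ge1/2\}$ cover $Z\setminus S$. For $z\in Z_j$, the Cauchy--Schwarz inequality and the second condition give
\[
 (r_jv)(z)^2\le G(v)\sum_l(r_jv_l)(z)^2\le2\eps^2G(v)\le2\eps^2\sum_i\|v-q_i\|_i^2.
\]
This is ii) with $\mu_i+\eta$ in place of $\mu_i$.

Finally, let $\eta\to0$ along a sequence for which the fixed points converge and the sets $S,Z_0,\dots,Z_J$ are constant. The limit of the fixed points has mass at most $J$, so its weights satisfy i). For fixed $v$ and $q_i$, the inequality passes to the limit.
\end{proof}

To reduce the support of the weights we use the theorem of Batson, Spielman and Srivastava \cite[Theorem 3.1]{BSS} in the following form. Let $\mu\ge0$ be a weight on a finite set and $U$ a space of real functions on that set. Then there is a weight $\tilde\mu\ge0$, supported on at most $4\dim U$ points of $\supp\mu$, such that
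\begin{equation}\label{eq:BSS}
 \sum\mu\,u^2\le\sum\tilde\mu\,u^2\le9\sum\mu\,u^2,\qquad u\in U.
\end{equation}

\begin{lemma}[Decomposition into cells]\label{lem:cells}
Let $\Omega\subset[0,1]^d$ be compact, let $V\subset C(\Omega)$ have dimension $n\ge1$, and let $0<\eps\le1/8$. There are a set $X^0\subset\Omega$ of at most $C(d,\eps)n$ points and a covering of $\Omega$ by at most $C(d,\eps)n$ subsets, called cells, with the following property. For any $x,y$ in the same cell there is $\sigma_{x,y}\in\cM(X^0)$ with
\[
 \sigma_{x,y}(v)=v(x)-v(y)\quad\text{for all }v\in V,\qquad\|\sigma_{x,y}\|_*\le C_d\,\eps.
\]
\end{lemma}

\begin{proof}
The point evaluations form a bounded subset of the finite-dimensional dual of $V$. Hence there are a finite set $Z\subset\Omega$ and a map $\zeta:\Omega\to Z$ with $|v(x)-v(\zeta(x))|\le\eps\|v\|_{\infty,\Omega}$ for all $v\in V$ and $x\in\Omega$. We choose one parameter $\xi(z)\in\gamma^{-1}(z)$ for each $z\in Z$, order $Z$ by these parameters, and apply Lemma \ref{lem:fixed} to $V|_Z$ and $P=\PP_{d-1}|_Z$. Let $D:=\dim\PP_{d-1}$, and let $I_i$ be the convex hull of $\xi(\supp\mu_i)$. No point lies in more than two of the $I_i$.

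We apply \eqref{eq:BSS} on $\{0,\dots,J\}\times Z$ to the weight $\mu_i(z)$ and the space of functions $(i,z)\mapsto v(z)-q_i(z)$ with $v\in V$, $q_i\in P$. The new weights $\tilde\mu_i$ live on a set $X'\subset Z$ of at most $4(n+(J+1)D)$ points. The space contains the indicator of each $\{i\}\times Z$, so each $\tilde\mu_i$ has mass at most $27$. Define a seminorm on functions on $X'$ by
\[
 N(h)^2:=\sum_i\min_{q\in P}\sum_{z\in X'}\tilde\mu_i(z)(h(z)-q(z))^2.
\]
Lemma \ref{lem:fixed} ii) and Lemma \ref{lem:osc} give, respectively,
\begin{align}
 \min_{q\in P}\|v-q\|_{\infty,Z_j}&\le\sqrt2\,\eps N(v), && v\in V,\label{eq:N1}\\
 N(f)^2\le27\sum_i\osc(f,I_i)^2&\le C_d\|f\|_{\cH_R}^2, && f\in\cH_R,\ R>0.\label{eq:N2}
\end{align}

The evaluations at points of $Z_j$ lie in the dual unit ball of $(P|_{Z_j},\|\cdot\|_{\infty,Z_j})$, a space of dimension at most $D$. By the volume bound for covering numbers, $Z_j$ splits into at most $(1+4/\eps)^D$ classes in which $|q(z)-q(z')|\le\eps\|q\|_{\infty,Z_j}$ for all $q\in P$. Each point of $S$ is a class of its own. The cells are the non-empty preimages of the classes under $\zeta$. A minimizer in \eqref{eq:N1} satisfies $\|q\|_{\infty,Z_j}\le2\|v\|_{\infty,\Omega}$. Therefore, for $x,y$ in the same cell,
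\begin{equation}\label{eq:cell}
 |v(x)-v(y)|\le3\eps N(v)+4\eps\|v\|_{\infty,\Omega}.
\end{equation}

Let $X^0$ consist of $X'$ and one point of every cell, and put $N^+(h):=N(h)+\|h\|_{\infty,X^0}$. Taking $y\in X^0$ in \eqref{eq:cell} and using $\eps\le1/8$, we find $\|v\|_{\infty,\Omega}\le2N^+(v)$. Thus \eqref{eq:cell} becomes $|v(x)-v(y)|\le11\eps N^+(v)$. In particular $v\mapsto v(x)-v(y)$ is a well-defined functional on $V|_{X^0}$. By the Hahn--Banach theorem it extends to some $\sigma_{x,y}\in\cM(X^0)$ with $|\sigma_{x,y}(h)|\le11\eps N^+(h)$ for all $h$. For $f\in\cH_R$ we have $|f|\le\|f\|_{\cH_R}$, so $N^+(f)\le C_d\|f\|_{\cH_R}$ by \eqref{eq:N2}. Hence $\|\sigma_{x,y}\|_R\le C_d\eps$ for every $R$.
\end{proof}

It remains to approximate $\delta_x$ by points of its own cell. A single point $y\neq x$ does not suffice for the constant $1+\eps$, because $\|\delta_x-\delta_y\|_R\to\sqrt2$ as $R\to\infty$. We therefore average over points at widely separated distances from $x$.

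\begin{lemma}[Averaging over scales]\label{lem:average}
Every bounded set $W\subset\R^d$ has a subset $X_W$ of at most $C(d,\eps)$ points such that for every $x\in W$ there is a probability measure $\pi\in\cM(X_W)$ with $\|\delta_x-\pi\|_*\le1+\eps$.
\end{lemma}

\begin{proof}
Choose $J\in\N$ with $4/\sqrt J\le\eps$. Choose $b>1$ such that $\psi(z)\ge1-1/J$ for $\|z\|\le1/b$ and $|\psi(z)|\le1/J$ for $\|z\|\ge b/2$. Any bounded set can be split into at most $C(d,b)$ pieces whose diameters are at most $1/(6b^2)$ times its own. Starting from $W$, we form $J$ generations of pieces in this way. From every piece we put into $X_W$ two points whose distance is at least $2/3$ of its diameter. For a singleton the two points coincide.

If $x\in X_W$ we take $\pi=\delta_x$. Otherwise the pieces $W_1\supset\dots\supset W_J$ containing $x$ have positive diameter, and there are $y_j\in W_j\cap X_W$ with $r_j:=\|x-y_j\|\ge\diam W_j/3$. Then $r_{j+1}\le r_j/(2b^2)$. Let $\pi:=J^{-1}\sum_j\delta_{y_j}$.

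Given $R$, call $j$ near if $Rr_j\le1/b$ and far if $Rr_j\ge b$. At most one index is neither. For near indices, $\|\delta_x-\delta_{y_j}\|_R^2\le2/J$. For far indices $i<j$ we have $R\|y_i-y_j\|\ge Rr_i/2\ge b/2$, and so $\|\sum_{\rm far}\delta_{y_j}\|_R^2\le2J$. In the identity
\[
 \delta_x-\pi=\frac1J\sum_{\rm near}(\delta_x-\delta_{y_j})+\frac1J\sum_{\text{not near}}\delta_x-\frac1J\sum_{\text{not near}}\delta_{y_j}
\]
the three terms have norms at most $\sqrt{2/J}$, $1$ and $\sqrt{2/J}+1/J$. These bounds add up to at most $1+4/\sqrt J$.
\end{proof}

\begin{theorem}[Stable reproduction]\label{thm:stable}
Let $\Omega\subset[0,1]^d$ be compact, let $V\subset C(\Omega)$ have dimension $n\ge1$, and let $\eps>0$. There is $X\subset\Omega$ with $|X|\le C(d,\eps)n$ such that for every $x\in\Omega$ some $w\in\cM(X)$ satisfies
\[
 w(v)=v(x)\quad\text{for all }v\in V,\qquad\|\delta_x-w\|_*\le1+\eps.
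\]
\end{theorem}

\begin{proof}
We may assume $\eps\le1/8$. Let $X$ be the union of $X^0$ from Lemma \ref{lem:cells} and the sets $X_W$ for all cells $W$. For $x\in W$ take $\pi$ from Lemma \ref{lem:average} and put $w:=\sum_y\pi_y(\delta_y+\sigma_{x,y})$. Then $w(v)=v(x)$ on $V$, and $\|\delta_x-w\|_*\le1+\eps+C_d\eps$. Replacing $\eps$ by $\eps/(1+C_d)$ finishes the proof.
\end{proof}

\section{Universal centers}\label{sec:universal}

Throughout this section $(\Omega,\rho)$ is admissible of dimension $s$. For a sequence $(x_i)$ in $\Omega$ we write $X_N:=\{x_1,\dots,x_N\}$. We first show that the tails $E_\ell(k)$ describe the optimal power-function from both sides.

\begin{theorem}[Two-sided bound by the tail]\label{thm:tail}
There is a sequence $(x_i)$ in $\Omega$ with the following property. For every $0<\eps<1$ there is $a\in\N$ such that for all $\ell\in\N$:
\begin{itemize}
 \item[i)] For every $x\in\Omega$ there is $w\in\cM(X_{a\ell^s})$ such that for all $m$, $k\in\cR_m$ and $\alpha\in\R^m$,
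 \[
  \|\delta_x-w\|_{k_\alpha}^2\le(1+\eps)^2\,\alpha^TE_\ell(k)\alpha.
 \]
 \item[ii)] For all $m$, $k\in\cR_m$, $\alpha\in\R^m$ and $Y\subset\R^d$ with $|Y|\le\ell^s$,
 \[
  \|\cP^\alpha_{k,Y}\|_{L^2(\rho)}^2\ge(1-\eps)\,\alpha^TE_{a\ell}(k)\alpha.
 \]
\end{itemize}
\end{theorem}

\begin{proof}
The quantity $\min\{1,R/\ell\}^\ell$ is non-increasing in $\ell$, so both assertions persist when $a$ is increased. Part ii) follows from Lemmas \ref{lem:reduction} and \ref{lem:lower} and Fubini's theorem.

For i), first fix $\eps\in(0,1]$ and $\ell$. We apply Theorem \ref{thm:stable} to $V=\PP_{L-1}|_\Omega$ with $L=K\ell$, where $K\ge2e\sqrt d$ is an integer. We obtain a set $X(\eps,\ell)$ and, for each $x$, a measure $\sigma=\delta_x-w$ that annihilates $\PP_{L-1}$ and satisfies $\|\sigma\|_*\le1+\eps$. Letting $R\to\infty$ gives $\sum_y\sigma_y^2\le4$. Since $\sigma$ has at most $C(d,\eps)L^d+1$ atoms, we can fix $K=K(d,\eps)$ so large that $\sum_y|\sigma_y|\le2^L$ for all $\ell$. For $\|\omega\|\le R\le\ell$, Taylor's formula for the exponential then yields
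\[
 |\hat\sigma(\omega)|\le2^L\frac{(\sqrt dR)^L}{L!}\le\Big(\frac{2e\sqrt dR}{K\ell}\Big)^L\le\Big(\frac R\ell\Big)^\ell.
\]
Together with the bound on $\|\sigma\|_*$ this shows
\begin{equation}\label{eq:upper}
 \|\delta_x-w\|_R\le(1+\eps)\min\{1,R/\ell\}^\ell\qquad\text{for all }R\ge0.
\end{equation}
Integrating the square against $\tau_\alpha$ gives the inequality in i). By admissibility, $|X(\eps,\ell)|\le C\ell^s$ with $C=C(\Omega,\eps)$.

It remains to arrange these sets in one sequence. For each $j\in\N$ we list $X(1/j,1)$, $X(1/j,2)$, $X(1/j,4),\dots$ one after another. For any $\ell$, the first $C_j\ell^s$ terms of this list contain a set $X(1/j,\ell')$ with $\ell\le\ell'<2\ell$. We place the $i$-th term of the $j$-th list at position $2^{j-1}(2i-1)$. Given $\eps$, we use the list with $j=\lceil1/\eps\rceil$ and any $a\ge2^jC_j$.
\end{proof}

Our main result follows. It is stronger than \eqref{eq:intro}, since the supremum on the right of \eqref{eq:intro} is replaced by a mean.

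\begin{theorem}[Universal centers]\label{thm:main}
Let $(x_i)$ be the sequence of Theorem \ref{thm:tail}. For every $\eps>0$ there is $A=A(\Omega,\rho,\eps)\in\N$ with the following property. For all $n\in\N$ and $x\in\Omega$ there is $w\in\cM(X_{An})$ such that
\begin{equation}\label{eq:main}
 \cP^\alpha_{k,X_{An}}(x)\le\cP_{k_\alpha,X_{An}}(x)\le\|\delta_x-w\|_{k_\alpha}\le(1+\eps)\|\cP^\alpha_{k,Y}\|_{L^2(\rho)}
\end{equation}
holds for all $m\in\N$, all $k\in\cR_m$, all $\alpha\in\R^m$ and all $Y\subset\R^d$ with $|Y|\le n$.
\end{theorem}

\begin{proof}
Choose $\eps'\in(0,1)$ with $(1+\eps')/\sqrt{1-\eps'}\le1+\eps$, and let $a$ be the corresponding constant in Theorem \ref{thm:tail}. Put $\ell:=\lceil n^{1/s}\rceil$ and $A:=2^sa^{s+1}$, so that $a(a\ell)^s\le An$. Part i) with $a\ell$ in place of $\ell$ and part ii) give the last inequality. The other two are in Lemma \ref{lem:reduction}.
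\end{proof}

In particular, \eqref{eq:WSH} can be reversed without any assumption on the coupling.

\begin{corollary}[Power-function of coupled separable kernels]\label{cor:separable}
Let $k=\sum_{i=1}^pk_iQ_i$ with $k_i\in\cR_1$ and positive semi-definite $Q_i\in\R^{m\times m}$. With the centers and the constant of Theorem \ref{thm:main}, we have for all $x\in\Omega$ and $\alpha\in\R^m$
\begin{equation}\label{eq:reverse}
 \cP^\alpha_{k,X_{An}}(x)^2\le(1+\eps)^2\sum_{i=1}^pg_n(k_i)^2\,\alpha^TQ_i\alpha.
\end{equation}
Every $f$ in the RKHS $\cH$ of $k$ satisfies
\[
 \|f(x)-\Pi_{X_{An}}f(x)\|_2\le(1+\eps)\Big\|\sum_{i=1}^pg_n(k_i)^2Q_i\Big\|_2^{1/2}\|f\|_{\cH}.
\]
\end{corollary}

\begin{proof}
The measure $w$ in \eqref{eq:main} does not depend on the kernel, so $\|\delta_x-w\|_{k_i}\le(1+\eps)g_n(k_i)$ for all $i$ at once. Since $\|\delta_x-w\|^2_{k_\alpha}=\sum_i\|\delta_x-w\|_{k_i}^2\alpha^TQ_i\alpha$, this gives \eqref{eq:reverse}. The error bound follows from \eqref{eq:error} by maximizing over unit vectors $\alpha$.
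\end{proof}

\begin{remark}
For a Gaussian field with covariance $k$, the quantities $(\cP^\alpha_{k,X})^2$ and $\cP_{k_\alpha,X}^2$ are the cokriging and the kriging variance. Zhang and Cai \cite{ZC} ask how much the former improves on the latter. For covariances in $\cR_m$, \eqref{eq:main} shows that observing any number of further components at the same sites saves at most a constant factor in the number of sites needed, up to the tolerance $\eps$. This is compatible with the large gains reported in \cite[Section 4.1]{WSH}, because for Gaussians a constant factor in $n$ changes the error by orders of magnitude.
\end{remark}

\begin{remark}
The factor $1+\eps$ in \eqref{eq:main} cannot be replaced by $1$. Let $\rho$ be uniform on the cube and let
\[
 G_t(x,y):=e^{-t^2\|x-y\|^2/2}.
\]
For finite $X$ and $x\notin X$ we have $\cP_{G_t,X}(x)^2=1-O(e^{-ct^2})$ as $t\to\infty$. A single interior center $y$ already gives $\|\cP_{G_t,\{y\}}\|^2_{L^2(\rho)}\le1-ct^{-d}$.
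\end{remark}

\subsection{Characterization of universal sequences}

We now show that stable polynomial reproduction is also necessary. The proof uses the familiar fact that flat Gaussians act like polynomials \cite{DF}. From here on, $a$ is the constant of Theorem \ref{thm:tail} for $\eps=1/2$. The measure $\tau$ of $G_t$ is the law of $t\chi$, where $\chi$ is the length of a standard normal vector in $\R^{d+2}$. Comparing Fourier transforms gives
\begin{equation}\label{eq:gauss}
 \|\sigma\|_R\le C_d\|\sigma\|_{G_R}.
\end{equation}

\begin{lemma}[Flat limit]\label{lem:flat}
Let $X\subset\Omega$ be finite, $L\in\N$, and let $\kappa\in\cR_1$ be strictly positive definite with $\kappa(x,x)=1$. Assume that
\[
 \|\cP_{\kappa+cG_t,X}\|_{\infty,\Omega}\le\Lambda\,g_{aL^s}(\kappa+cG_t)\qquad\text{for all }c,t>0.
\]
Then for every $x\in\Omega$ there is $w\in\cM(X)$ with $w(q)=q(x)$ for all $q\in\PP_{L-1}$ and $\|\delta_x-w\|_\kappa\le3\Lambda$.
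\end{lemma}

\begin{proof}
We have $E_L(G_t)\le Mt^{2L}$ with $M:=\mathbb E\chi^{2L}$. For $c:=1/(Mt^{2L})$ this gives $E_L(\kappa+cG_t)\le2$, and so $g_{aL^s}(\kappa+cG_t)\le3$ by Theorem \ref{thm:tail} i). Hence there are $\sigma_t=\delta_x-w_t$ with $w_t\in\cM(X)$ and
\[
 \|\sigma_t\|_\kappa^2+c\|\sigma_t\|_{G_t}^2\le9\Lambda^2.
\]
The $\sigma_t$ are bounded because $\kappa$ is strictly positive definite. By \eqref{eq:HR} and \eqref{eq:gauss}, the function
\[
 \omega\mapsto\hat\sigma_t(t\omega)=\sum_{|\beta|<L}\frac{(it)^{|\beta|}}{\beta!}\sigma_t(y^\beta)\,\omega^\beta+O(t^L)
\]
has norm $O(t^L)$ in $L^2(B_1)$ as $t\to0$. The monomials are linearly independent, so $\sigma_t(y^\beta)=O(t)$ for $|\beta|<L$. Any limit point of $w_t$ has the required properties.
\end{proof}

\begin{theorem}[Universal sequences]\label{thm:char}
For a sequence $(x_i)$ in $\Omega$ the following statements are equivalent. Each asserts the existence of its own constants $A\in\N$ and $\Lambda\ge1$.
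\begin{itemize}
 \item[i)] The conclusion of Theorem \ref{thm:main} holds with $\Lambda$ in place of $1+\eps$.
 \item[ii)] $\|\cP_{\kappa,X_{An}}\|_{\infty,\Omega}\le\Lambda g_n(\kappa)$ for all $n$ and all finite sums $\kappa$ of Gaussians with positive coefficients.
 \item[iii)] For all $L\in\N$ and $x\in\Omega$ there is $w\in\cM(X_{AL^s})$ with $w(q)=q(x)$ for all $q\in\PP_{L-1}$ and $\|\delta_x-w\|_*\le\Lambda$.
\end{itemize}
\end{theorem}

\begin{proof}
``i) $\Rightarrow$ ii)'' This is the case $m=1$.

``ii) $\Rightarrow$ iii)'' Let $\Sigma$ be the affine space of all $\delta_x-w$ with $w\in\cM(X_{AaL^s})$ that annihilate $\PP_{L-1}$, and let $R_1,\dots,R_r>0$. Lemma \ref{lem:flat} applies to every convex combination of the $G_{R_i}$. By the minimax theorem, with $\pi$ ranging over the probability simplex,
\[
 \inf_{\sigma\in\Sigma}\max_i\|\sigma\|_{G_{R_i}}^2=\max_\pi\inf_{\sigma\in\Sigma}\sum_i\pi_i\|\sigma\|^2_{G_{R_i}}\le9\Lambda^2.
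\]
So the compact sets $\{\sigma\in\Sigma:\|\sigma\|_{G_R}\le4\Lambda\}$, $R>0$, have the finite intersection property. A common element satisfies $\|\sigma\|_*\le C_d\Lambda$ by \eqref{eq:gauss}.

``iii) $\Rightarrow$ i)'' The proof of \eqref{eq:upper} used only that $\sigma$ annihilates $\PP_{L-1}$, has $O(L^d)$ atoms and is bounded in $\|\cdot\|_*$. It therefore gives \eqref{eq:upper} with $\Lambda$ in place of $1+\eps$, and we conclude as in Theorem \ref{thm:main}.
\end{proof}

\begin{remark}\label{rem:explicit}
If $\|q\|_{\infty,\Omega}\le\Lambda\|q\|_{\infty,X}$ on $\PP_{L-1}$, duality gives reproducing weights with $\sum_y|w_y|\le\Lambda$, and hence $\|\delta_x-w\|_*\le1+\Lambda$. So if a constant factor in the error is acceptable, known norming sets yield universal sequences. On the cube one can enumerate the nested tensor grids of $2^j+1$ Chebyshev--Lobatto points per axis. On any convex body one can concatenate the meshes of Dai and Prymak \cite{DP} for the degrees $2^j$.
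\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Example 1: Coupled Gaussians}

The experiments in \cite{WSH} use kernels $k=\sum_iG_{t_i}Q_i$. We determine their optimal rates uniformly in the shape parameters. With $u:=\ell/t^2$ we claim that, for some $c_d>0$,
\begin{equation}\label{eq:gausstail}
 (1+u)^{-2\ell}\le E_\ell(G_t)\le e\,(1+u)^{-c_d\ell}\qquad\text{for all }\ell\in\N,\ t>0.
\end{equation}
For the lower bound we use $\Pr(\chi\ge r)\ge e^{-r^2/2}$. If $u\le1$, the event $t\chi\ge\ell$ contributes at least $e^{-\ell u/2}$. If $u>1$, the event $\chi\ge\sqrt\ell$ contributes at least $e^{-\ell/2}u^{-\ell}$. For the upper bound, every integer $0\le j\le\ell$ gives
\[
 E_\ell(G_t)\le\mathbb E(t\chi/\ell)^{2j}\le\big((d+2)j/(\ell u)\big)^j.
\]
We take $j=\lfloor\ell u/(e(d+2))\rfloor$ if $u\le e(d+2)$, so that the right side is at most $e^{-j}$, and $j=\ell$ otherwise. This proves \eqref{eq:gausstail}.

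By Theorem \ref{thm:tail} there are $c,C>0$, depending only on $(\Omega,\rho)$, such that the universal centers satisfy
\[
 \cP^\alpha_{k,X_n}(x)^2\le C\sum_i\Big(1+\frac{n^{1/s}}{t_i^2}\Big)^{-c\,n^{1/s}}\alpha^TQ_i\alpha,\qquad x\in\Omega,\ n\ge a.
\]
For any $n$ centers $Y$, the same expression with $c$ and $C$ interchanged is a lower bound for $\|\cP^\alpha_{k,Y}\|^2_{L^2(\rho)}$.

\subsection{Example 2: Quasi-uniform centers}

Quasi-uniform points are the usual kernel-independent choice, but they are far from universal. Let $X\subset\Omega=[0,1]^d$ consist of $N\ge2$ points with mutual distances at least $h=cN^{-1/d}\le1$. Suppose that $\|\cP_{\kappa,X}\|_{\infty,\Omega}\le\Lambda g_n(\kappa)$, with $\Lambda\ge1$, for all positive combinations $\kappa$ of two Gaussians. We show that
\begin{equation}\label{eq:quasi}
 n\le C(d,c,\Lambda)\sqrt N(\log N)^d.
\end{equation}
Thus almost $n^2$ such points are needed, where $O(n)$ universal ones suffice. The mechanism is the growth of polynomials near the boundary, as in the impossibility theorem of Platte, Trefethen and Kuijlaars \cite{PTK}.

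Let $L:=\lfloor(n/a)^{1/d}\rfloor$, and assume without loss of generality that $L\ge2$. For $x\notin X$ we apply Lemma \ref{lem:flat} with a Gaussian $\kappa$ so narrow that its Gramian on $X\cup\{x\}$ has no eigenvalue below $1/4$. This gives reproducing weights with $\sum_yw_y^2\le36\Lambda^2$, and hence
\[
 \|q\|_{\infty,\Omega}\le6\Lambda\sqrt N\|q\|_{\infty,X},\qquad q\in\PP_{L-1}.
\]
Put $v(x):=(x_1+\dots+x_d)/d$ and $r:=h/(2d)$. At most one center has $v<r$. Let $v_0$ be the value of $v$ there, or $0$ if there is none. With the Chebyshev polynomial $T_{L-2}$, let
\[
 q:=(v-v_0)\,T_{L-2}\Big(\frac{1+r-2v}{1-r}\Big).
\]
Then $|q|\le1$ on $X$. For $v=0$ or for $v=r/2$ we have $|v-v_0|\ge r/4$, and there $|q|\ge\frac r4T_{L-2}(1+r)\ge\frac r8(1+\sqrt r)^{L-2}$. Therefore $L=O(N^{1/(2d)}\log N)$, which is \eqref{eq:quasi}.

\subsection{Example 3: Kernels that are positive definite only on $\R^d$}

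Corollary \ref{cor:separable} does not extend to all radial kernels that are positive definite on $\R^d$, even with a larger constant. Let $\Omega=[0,1]^d$, and let $h_R(x,y)$ be the mean of $e^{iR\omega^T(x-y)}$ over the unit sphere $S^{d-1}$.

Fix $L$ and put $n:=2L^{d-1}\ge\dim\PP_{L-1}|_{S^{d-1}}$. The functions $x\mapsto\sum_{j<L}(iR\omega^Tx)^j/j!$ with $\omega\in S^{d-1}$ are polynomials of degree less than $L$ in $\omega$. So they span a space of dimension at most $n$, which is closed under conjugation. Interpolation at Fekete points of this space has real weights of modulus at most $1$, whence
\[
 g_n(h_R)\le(n+1)(\sqrt dR)^L/L!\,.
\]
Suppose that a finite set $X$ satisfies \eqref{eq:reverse}, with some constant, for all convex combinations of the $h_R$. The strictly positive definite kernel $\psi_t$ is a uniform limit on $\Omega\times\Omega$ of such combinations with $R\le t$. Hence $\|\cP_{\psi_t,X}\|_{\infty,\Omega}=O(t^L)$ as $t\to0$. Theorem \ref{thm:tail} ii) then forces $a\lceil|X|^{1/d}\rceil\ge L$, so $|X|/n$ is unbounded as $L\to\infty$.

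\section{Conclusion}\label{sec:conclusion}

On every admissible domain, one nested sequence of centers serves all kernels in the classes $\cR_m$, and so does one family of scalar weights. The price is a constant factor in the number of centers and a factor $1+\eps$ in the error. For these kernels, a-priori bounds for scalar factors therefore carry over to arbitrary couplings, and the number of shared centers need not grow with the output dimension.

Our proof for the factor $1+\eps$ is not constructive, and the constant $A$ that it gives grows very quickly with $d$ and $1/\eps$. The explicit sequences in Remark \ref{rem:explicit} are shown to be universal only up to a larger factor. The true size of $A$, an efficient construction on general domains, and the case of factors with different anisotropies remain open.

\appendix
\section*{Appendix}

\begin{theorem*}
Let $\Phi:[0,\infty)\to\R^{m\times m}$ be continuous with symmetric values. The kernel $\Phi(\|x-y\|)$ is positive definite on $\R^{d+2}$ if and only if its restriction to $\R^d$ belongs to $\cR_m$. In this case $\Phi$ determines the measure $Q\,d\tau$.
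\end{theorem*}

\begin{proof}
Let $\varphi(\|x\|)$ be the mean of $e^{i\omega^Tx}$ over the unit sphere of $\R^{d+2}$. The uniform measure on this sphere projects to the uniform measure on $B_1\subset\R^d$, so $\varphi(\|x\|)=\psi(x)$ for $x\in\R^d$. Hence every kernel in $\cR_m$ extends to a positive definite radial kernel on $\R^{d+2}$.

Conversely, Schoenberg's theorem \cite{Schoenberg} gives finite positive measures $\tau_\alpha$ with $\alpha^T\Phi(r)\alpha=\int\varphi(Rr)\,d\tau_\alpha(R)$. By polarization, $\Phi(r)=\int\varphi(Rr)\,dM(R)$ for a symmetric matrix $M$ of finite signed measures. Such representations are unique, because the Fourier transform is injective on rotation-invariant signed measures. Thus $\alpha^TM\alpha=\tau_\alpha\ge0$ for all $\alpha$, and we can take $\tau:=\tr M$ and $Q:=dM/d\tau$.
\end{proof}

\end{document}
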